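# How Far Can Low-Level Processing Go? Sharp Limits Under Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Processing the observations cannot help the Bayes classifier, but it can help a classifier learned from finitely many samples. Turgeman and Tirer showed this for the nearest-mean classifier on a binary Gaussian mixture, using a linear map learned from abundant unlabeled data, and asked about nonlinear and optimal processing. We study the best of all label-free encoders in their model. Let $d$ be the dimension, let $N_1\ge N_2$ be the class sizes, and suppose that the encoder is fitted on $o(d)$ samples. For $N_2\le d/\log^6d$, we prove that some encoder brings the classifier to the Bayes error if and only if $N_1/N_2\gg d$. That encoder must be nonlinear, since every affine encoder stays at chance. If $N_1/N_2\ll d/\log(2N_2)$, then every encoder stays at chance. When the decision threshold can be adjusted, we determine the optimal excess error up to constant factors. It is not monotone in $N_2$. With $N_1=d^{3/2}$, the Bayes error is attainable for $N_2=1$ and for $N_2=d^{5/4}$, but for $N_2=d^{3/4}$ no processing asymptotically beats a coin toss.

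## 1 Introduction

Signals are often denoised or encoded before they are classified, although the data processing inequality says that this adds no information. Turgeman and Tirer (2025) attribute the benefit to the finite training set. They analyze a normal approximation of the error of the nearest-mean classifier, and prove that a linear dimensionality reduction lowers it. For large training sets, they also find that the relative gain grows as the classes become strongly imbalanced.

Their map has to preserve the direction of the class means, which they learn from sufficiently many unlabeled samples. They leave nonlinear processing and optimal processing as open directions. This raises a question: if unlabeled data are limited but the processing is otherwise unrestricted, how good can the classifier become?

The question is most interesting under imbalance. A large majority class may identify the Bayes rule, while the noisy mean of the minority class ruins the classifier. An encoder cannot simply discard the minority samples, because it never sees the labels. Our contributions are as follows.

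- We construct a nonlinear encoder that uses no unlabeled data and attains the Bayes error whenever $N_1/N_2\gg d$.
- We prove that, a logarithmic factor below this ratio, all encoders fail completely when minority and unlabeled samples are scarce. The bound assumes nothing about smoothness, moments or output dimension.
- We determine the optimal excess error, including its logarithmic factor, when the decision threshold is adjustable.
- For the nearest-mean classifier itself, we remove the logarithm and obtain a necessary and sufficient condition for attaining the Bayes error.

## 2 Background and related work

The closest work is Turgeman and Tirer (2025), whose model and classifier we adopt. Their Theorems 5–7 concern semi-orthonormal linear maps, and their Theorem 3 shows learnability without a sample count. Noise accumulation in estimated class means is classical (Fan and Fan, 2008), as is the correction of the threshold of a centroid classifier (Chan and Hall, 2009). Theorems 2 and 3 below allow every threshold correction.

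Lelarge and Miolane (2019) and Ţifrea et al. (2023) give limits for arbitrary semi-supervised learners in this mixture. Such limits cannot explain failure when $N_1\gg d$, because the majority mean alone then gives a nearly optimal rule. Lower bounds for kernel methods based on polynomial degree (Ghorbani et al., 2021) or on dimension counting (Hsu, 2025) do not obstruct a linear target in that regime either. Njaradi et al. (2026) optimize the representation size for PCA followed by linear regression. Here the optimization is over all measurable encoders.

Our proofs use the two-point method (Le Cam, 1973), an anti-concentration inequality of Esseen (1968), hypercontractivity (Nelson, 1973), a second-moment computation of the kind in Banks et al. (2018), and the decoupling of quadratic forms used by Costello, Tao and Vu (2006).

## 3 Theory

We first describe the setup and then state the results. All proofs are in Appendix A.

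### 3.1 Problem setup: data model, classifier, and data processing

**Data model.** Classes 1 and 2 are equally likely and have laws $\mathcal N(-\mu,I_d)$ and $\mathcal N(\mu,I_d)$. The SNR $\mathcal S=\|\mu\|^2>0$ is fixed. The Bayes error is $\mathcal Q(\sqrt{\mathcal S})$, where $\mathcal Q$ is the standard normal tail.

The training set $\mathcal D$ has $N_j$ samples $x_{i,j}$ from class $j$, where $1\le N_2=\gamma N_1\le N_1$. A separate set $U$ has $m\ge0$ unlabeled samples from the mixture. We average errors over $\mu$ uniform on its sphere, so our lower bounds also hold for the worst $\mu$. Our upper bounds hold for every $\mu$.

**Data processing.** An *encoder* is a measurable map $\varphi$ from $\mathbb R^d$ to a Euclidean space of any dimension, applied to all training and test points. It may depend on $U$, on $d,\mathcal S,N_1,N_2$, and on a random seed drawn afresh for each point. It is *affine* if $\varphi(x)=Ax+v$, with $A$ and $v$ determined by $U$.

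**The classifier.** Put
$$\bar\varphi_j=\frac1{N_j}\sum_i\varphi(x_{i,j}),\qquad F(x)=\langle\varphi(x),\bar\varphi_2-\bar\varphi_1\rangle .$$
Let $\mathrm{err}(b)$ be the test error, given $(\mu,U,\mathcal D)$, of predicting class 2 exactly when $F(x)>b$. The nearest-mean classifier uses $b_0=(\|\bar\varphi_2\|^2-\|\bar\varphi_1\|^2)/2$. Define
$$\mathcal E(\varphi)=\mathbb E\,\mathrm{err}(b_0),\qquad \widetilde{\mathcal E}(\varphi)=\mathbb E\inf_b\mathrm{err}(b)\le\mathcal E(\varphi).$$

**Additional notation.** The positive constants $c,C$ depend only on $\mathcal S$, and $d$ is at least such a constant. Limits are taken as $d\to\infty$, with sample sizes and encoders depending on $d$. We write $\ell=\log(2+N_1/d)$.

### 3.2 Theoretical results

#### 3.2.1 When processing helps and when it cannot

Without processing, the excess error is at most $Cd/N_2$ (Lemma 1). The first theorem gives a bound that instead improves as $N_2$ decreases.

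**Theorem 1 (The gain from nonlinear processing).** *There is an encoder that uses no unlabeled data and satisfies*
$$\mathcal E(\varphi)-\mathcal Q(\sqrt{\mathcal S})\le C\Big(\sqrt{\gamma d}+(d/N_1)^{1/3}\Big).$$
*In particular, the error tends to the Bayes error if $\gamma d\to0$.*

**Remark.** The encoder greatly amplifies a random fraction $p$ of its inputs. If $d/N_1\ll p\ll1/N_2$, then with high probability no minority sample is amplified, while enough majority samples are amplified to estimate $\mu$. Additional coordinates place the threshold correctly. The construction uses the fact that the two class means are opposite.

The next theorem shows that nothing can replace this mechanism at milder imbalance.

**Theorem 2 (Failure of every processing).** *Let $m+N_2=o(d)$. Then $\mathcal E(\varphi)$ and $\widetilde{\mathcal E}(\varphi)$ tend to $1/2$ in each of the following cases:*

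1. *the encoders are affine, and $N_1$ is arbitrary;*
2. *the encoders are arbitrary, and $\gamma^{-1}\log(2N_2)=o(d)$.*

Theorems 1 and 2 and Lemma 1 give the following picture.

**Corollary (The phase diagram).** *Let $N_1=\lceil d^\alpha\rceil$ and $N_2=\lceil d^\beta\rceil$ with $0\le\beta\le\alpha$, and let $m=o(d)$. The error of the nearest-mean classifier has these limits.*

| Regime | No processing | Best affine encoder | Best encoder |
|---|---|---|---|
| $\beta>1$ | $\mathcal Q(\sqrt{\mathcal S})$ | $\mathcal Q(\sqrt{\mathcal S})$ | $\mathcal Q(\sqrt{\mathcal S})$ |
| $\beta<1$, $\alpha<1+\beta$ | $1/2$ | $1/2$ | $1/2$ |
| $\beta<1$, $\alpha>1+\beta$ | $1/2$ | $1/2$ | $\mathcal Q(\sqrt{\mathcal S})$ |

**Discussion.** Turgeman and Tirer measure processing by its *efficiency*, the percentage by which it reduces the error. In the last row, nonlinear processing has the largest possible limiting efficiency, $100(1-2\mathcal Q(\sqrt{\mathcal S}))$, and affine processing has none. In the middle row every processing has limiting efficiency zero, even when $\alpha>1$ and the labeled data identify $\mu$. There, a lasting gain requires fitting the encoder on at least a constant multiple of $d$ samples, whatever its form.

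#### 3.2.2 The optimal processing

We now turn from limits to rates.

**Theorem 3 (The optimal excess error).** *Let $N_1\le\exp(d^{1/4})$ and $u_0=d/(d+m)$. Every encoder satisfies*
$$\widetilde{\mathcal E}(\varphi)-\mathcal Q(\sqrt{\mathcal S})\ge c\min\Big\{u_0,\ \frac d{N_2},\ \sqrt{\frac{u_0\gamma d}{\ell}}\Big\}.$$
*For $m\le d$ this is attained up to a constant factor:*
$$\inf_\varphi\widetilde{\mathcal E}(\varphi)-\mathcal Q(\sqrt{\mathcal S})\asymp\min\Big\{1,\ \frac d{N_2},\ \sqrt{\frac{dN_2}{N_1\ell}}\Big\}.$$

**Discussion.** At fixed $N_1$, the last term *increases* like $\sqrt{N_2}$. Additional minority samples therefore hurt even when the encoder is reoptimized for them and an oracle sets the threshold. The lower bound applies to the nearest-mean classifier as well. For that classifier, Theorem 1 and Lemma 1 match it within a factor $C\sqrt\ell$ when $m\le d$ and $N_1\le dN_2^3$.

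The logarithm in Theorem 3 is gained by letting each test point attend to its own rare set of training points. Such an encoder makes the threshold $b_0$ fluctuate. The last theorem shows that this cost is unavoidable.

**Theorem 4 (The exact condition for the nearest-mean classifier).** *Let $m\le d$ and $N_2\le d/\log^6d$. There are encoders with $\mathcal E(\varphi)\to\mathcal Q(\sqrt{\mathcal S})$ if and only if $\gamma d\to0$.*

## 4 Conclusion

With few unlabeled and few minority samples, low-level processing can take the nearest-mean classifier from chance to the Bayes error. It must be nonlinear to do so, and the class ratio must exceed the dimension by a diverging factor.

Some gaps remain for the threshold $b_0$. Its optimal rate is determined only within a factor $\sqrt\ell$, and only for $N_1\le dN_2^3$. Theorem 4 also leaves out the range $d/\log^6d<N_2\lesssim d$. Our results do not cover encoders fitted on the inputs of $\mathcal D$ itself.

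## Appendix A: Proofs

Write $P_v=\mathcal N(v,I_d)$ and $Pg=\int g\,dP$. Let $\Pr_v$ be the law of $\mathcal D$ when $\mu=v$, and let $\hat\mu_j$ be the unprocessed sample means. Each point carries its seed, which we suppress; $x$ and $-x$ share a seed.

Put $\psi(t)=e^{-\mathcal S/2}\sinh t$. Then
$$\mathrm{err}(b)=\tfrac12-G(b),\qquad G(b)=\mathbb E_{x\sim P_0}\big[\psi(\langle x,\mu\rangle)\mathbf 1\{F(x)>b\}\big].\tag{1}$$
Thus the excess error is the $P_0$-integral of $|\psi(\langle x,\mu\rangle)|$ over the points where the rule disagrees with the Bayes rule. We call these points *misclassified*.

For $f=\langle\varphi(x)-\varphi(x'),\varphi(\cdot)\rangle$ we have
$$F(x)-F(x')=W_f:=\frac1{N_2}\sum_if(x_{i,2})-\frac1{N_1}\sum_if(x_{i,1}).\tag{2}$$
Adding a constant to $f$ does not change $W_f$.

### A.1 Existing results

**Esseen's inequality.** If $X,X',X_1,\dots,X_N$ are i.i.d. and $I$ is an interval of length $\lambda>0$, then
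$$\mathbb P\Big(\sum_iX_i\in I\Big)\le C\big(N\,\mathbb E\min\{(X-X')^2/\lambda^2,1\}\big)^{-1/2}.$$
If $\mathbb P(X\ge0)$ and $\mathbb P(X\le0)$ are both at least $c$, we may replace $X-X'$ by $X$ after changing $C$. Indeed, given $X$, we have $|X-X'|\ge|X|$ with probability at least $c$.

**Hypercontractivity.** For $0<\varrho<1$, the self-adjoint operator $T_\varrho g(z)=\mathbb E_{z'\sim P_0}\,g(\varrho z+\sqrt{1-\varrho^2}z')$ satisfies $\|T_\varrho g\|_{L^2(P_0)}\le\|g\|_{L^{1+\varrho^2}(P_0)}$.

**The Efron–Stein inequality.** If $Y$ is a function of independent variables and $Y_j$ does not depend on the $j$th, then $\operatorname{Var}Y\le\sum_j\mathbb E(Y-Y_j)^2$.

### A.2 Auxiliary lemmas

**Lemma 1.** *The rule $\langle x,w\rangle>b$ has excess error at most $C(\|w-\mu\|^2+b^2)$. In particular, $\mathcal E(\mathrm{id})-\mathcal Q(\sqrt{\mathcal S})\le Cd/N_2$.*

*Proof.* The error is $\frac12\sum_\pm\mathcal Q\big((\langle w,\mu\rangle\pm b)/\|w\|\big)$. It is minimized at $(\mu,0)$, its Hessian is bounded on $\|w-\mu\|\le\sqrt{\mathcal S}/2$, and it never exceeds 1. This proves the first claim.

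For the second, we may assume $N_2\ge d$. Take $w=(\hat\mu_2-\hat\mu_1)/2$ and $b=(\|\hat\mu_2\|^2-\|\hat\mu_1\|^2)/4$. Both $\mathbb E\|w-\mu\|^2$ and $\mathbb Eb^2$ are at most $Cd/N_2$. ∎

To *censor* a sample to a set $B$ is to replace each point outside $B$ by a blank.

**Lemma 2.** *Let $P=P_v$, $P'=P_{v'}$, $t=\|v-v'\|$ and $Z=dP'/dP-1$. Suppose that $P(B)\le p$ with $0<p\le1$, and that $t^2\log(2/p)\le1$. Then*
$$\int_BZ^2\,dP\le Ct^2p\log(2/p).$$
*Moreover:*

(a) *$P'(B)\le Cp$.*

(b) *$|P'g-Pg|\le Ct\sqrt{p\log(2/p)\,Pg^2}$ if $g$ vanishes outside $B$.*

(c) *The laws of $N$ samples from $P$ and from $P'$, censored to $B$, are within $Ct\sqrt{Np\log(2/p)}$ in total variation. If $P(B)\le1/2$, they are within $(N\int_BZ^2dP)^{1/2}$.*

*Proof.* Under $P$ we have $Z=e^{t\xi-t^2/2}-1$ with $\xi$ standard normal, so
$$|Z|\le t(|\xi|+1)e^{t|\xi|}.\tag{3}$$
For $q=2\log(2/p)$ this gives $\|Z\|_{2q}\le Ct\sqrt q$. Hölder's inequality gives $\int_BZ^2dP\le p^{1-1/q}\|Z\|_{2q}^2$, which proves the first claim. Cauchy–Schwarz then gives (a) and (b).

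If $P(B)\le1/2$, the $\chi^2$-divergence of one censored sample is
$$\int_BZ^2dP+\frac{(\int_BZ\,dP)^2}{P(B^c)}\le2\int_BZ^2dP,$$
and Pinsker's inequality gives (c). If $P(B)>1/2$, use the uncensored bound $t\sqrt N/2$. ∎

The next lemma is the main step. It says that if the sign of $W_f$ distinguishes two nearby means, then $W_f$ is typically much smaller than the contribution of a single minority outlier.

Put $\Lambda=\log(2N_1)$, $\bar P=(P_\mu+P_{-\mu})/2$ and $c_0=e^{-4\mathcal S}/4$. By Cauchy–Schwarz, a set of $\bar P$-mass at least $1/2$ has mass at least $c_0$ under both $P_\mu$ and $P_{-\mu}$.

**Lemma 3.** *For $0<\delta\le c_0/2$ there are $\varepsilon,C_\delta>0$, depending only on $\delta$ and $\mathcal S$, with the following property. Let $\mu,\mu'$ have norm $\sqrt{\mathcal S}$, and let $t=\|\mu-\mu'\|$ satisfy $t^2(N_2+\Lambda)\le\varepsilon$. Let $0$ be a $\bar P$-median of $f$, and let $R\ge0$. Suppose that for both signs $\zeta=\pm1$:*

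(i) *$\Pr_{\zeta\mu}(\zeta W_f\le0)+\Pr_{\zeta\mu'}(\zeta W_f\ge0)\le\varepsilon$;*

(ii) *the laws of $N_1$ samples from $P_{\zeta\mu}$ and from $P_{\zeta\mu'}$, censored to $\{|f|>R\}$, are within $\varepsilon$ in total variation.*

*Let $s$ be the least number such that $\Pr_{\zeta\mu}(|W_f|\le s/2)\ge1-\delta$ for both signs. Then $R>0$, $\gamma\le Ct^2N_2$, and*
$$s\le C_\delta\big(t\sqrt\Lambda+\sqrt\gamma\big)\,r,\qquad r:=R/N_2.$$

*Proof.* By (i), the two laws of $\mathcal D$ are at total variation distance at least $1/2$. Hence $N_1t^2\ge c$, which gives $\gamma\le Ct^2N_2\le C\varepsilon$.

*Moment bounds.* Let $P$ be either of $P_{\pm\mu}$, and let $N\in\{N_1,N_2\}$. For one of the two signs, a class of size $N$ has law $P$. Conditioning on the other samples shows that the sum of $f$ over that class lies in some interval of length $Ns$ with probability at least $1-\delta$. The same holds for a single term. In that case the interval contains 0, since $\{f\ge0\}$ and $\{f\le0\}$ each have mass at least $c_0>\delta$.

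Apply Esseen's inequality with $\lambda\downarrow Ns$. We obtain, for $P'=P$,
$$P'(|f|\le Ns)\ge\tfrac13,\qquad P'(|f|>Ns)\le\frac CN,\qquad P'\big[f^2\mathbf 1\{|f|\le Ns\}\big]\le CNs^2.\tag{4}$$
These bounds persist when $P'$ is $P$ shifted by a vector of length $t'$, with $t'^2\Lambda$ below a small constant. The first persists by total variation. The others persist because Lemma 2(a) gives $P'(E)\le C(P(E)+1/N_1)$ for every set $E$.

Now let $|g|\le\min\{|f|,R\}$, and split $g$ according to whether $|f|\le N_2s$. Then (4) and Lemma 2(b) give
$$P'g^2\le CN_2(s^2+r^2),\qquad|P'g-Pg|\le Ct'\big(\sqrt{N_2}\,s+\sqrt\Lambda\,r\big).\tag{5}$$

*Comparison of the two laws.* Take $g=f\mathbf 1\{|f|\le R\}$ and write
$$W_f=V-\frac1{N_1}\sum_ig(x_{i,1}).$$
Here $V$ depends only on the minority sample and the censored majority sample. Its laws under $\zeta\mu$ and $\zeta\mu'$ are therefore within $C\sqrt\varepsilon$ in total variation. If $R=0$, then $W_f=V$, which contradicts (i). So $R>0$.

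Let $\bar g=P_{-\zeta\mu}g$ and
$$\Delta=(t\sqrt{N_2}+\sqrt\gamma)s+(t\sqrt\Lambda+\sqrt\gamma)r.$$
By (5) and Chebyshev's inequality, $|W_f-(V-\bar g)|\le C_\delta\Delta$ with probability at least $1-\delta/8$ under each of the two laws. Under $\zeta\mu'$, condition (i) then gives $\zeta(V-\bar g)\le C_\delta\Delta$ with probability at least $1-\delta/8-\varepsilon$.

Transfer this event to $\zeta\mu$ and use (i) again. For small $\varepsilon$, we get $0<\zeta W_f\le2C_\delta\Delta$ with probability at least $1-\delta$. Hence $s\le4C_\delta\Delta$. The coefficient of $s$ in $\Delta$ is at most $C\sqrt\varepsilon$, so that term can be absorbed into the left side. ∎

**Lemma 4.** *Let $m\le d/(4\mathcal S^2)$. Let $g$ take values in $[0,1]$ and be chosen using $U$ and independent randomness. Then*
$$|P_{\pm\mu}g-P_0g|=O_{\mathbb P}(d^{-1/8})\,(P_0g+1/d).$$

*Proof.* First average $g$ over the seed. Let $L_v=dP_v/dP_0$ and $\varrho=7^{-1/2}$. Since $T_\varrho L_{\mu/\varrho}=L_\mu$,
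$$P_\mu g-P_0g=\langle T_\varrho g,L_{\mu/\varrho}-1\rangle,\qquad\|T_\varrho g\|_2\le(P_0g)^{7/8}\le d^{1/8}(P_0g+1/d).$$
Let $\nu,\nu'$ be independent draws from the posterior given $U$, and put $\Omega=\mathbb E[\langle\nu,\nu'\rangle^2\mid U]$. Given $U$, the second-moment operator of $L_{\mu/\varrho}-1$ has Hilbert–Schmidt norm
$$\big(\mathbb E[(e^{7\langle\nu,\nu'\rangle}-1)^2\mid U]\big)^{1/2}\le C\sqrt\Omega.$$
It therefore suffices to show $\mathbb E\sqrt\Omega\le Cd^{-1/2}$.

Let $L$ be the density of $U$ relative to pure noise, and let $\mathbb E_0$ be expectation under pure noise. With $\nu,\nu'$ now drawn from the prior,
$$(\mathbb E\sqrt\Omega)^2\le\mathbb E_0[L^2\Omega]=\mathbb E\big[\langle\nu,\nu'\rangle^2\cosh^m\langle\nu,\nu'\rangle\big]\le C\sqrt d\int t^2e^{dt^2/8-(d-3)t^2/2}dt\le\frac Cd.$$
The proof for $-\mu$ is identical. ∎

### A.3 Proof of Theorem 1

Let $\rho=\sqrt{\gamma d}+(d/N_1)^{1/3}$. We may assume $\rho\le\min\{\mathcal S,1/2\}$. Put $p=\rho/N_2$, $n=pN_1$ and $a=(\rho N_2/d)^{1/4}$. Then
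$$d/n\le\rho,\qquad 1/(a^4n)\le\rho,\qquad a^4d/N_2=\rho.\tag{6}$$
The seed of a point consists of a flag $\chi\sim\mathrm{Bernoulli}(p)$ and an index $J$, uniform on a set of at least $(N_1+N_2+1)^2/\rho$ elements. With orthonormal vectors $e_J$ and a number $h\ge0$ chosen below, define
$$\varphi(x)=\Big(\big(a+\tfrac{\chi}{ap}\big)x,\ \sqrt h\,e_J\Big).$$

Outside an event of probability $3\rho$, all indices are distinct, and neither the test point nor any minority sample is flagged. Put $v=-n^{-1}\sum_i\chi_{i,1}x_{i,1}$. Outside that event, $F(x)=\langle x,w\rangle$ and $2b_0=h(1/N_2-1/N_1)-D$, where
$$w=v+a^2(\hat\mu_2-\hat\mu_1),\qquad D=\|a\hat\mu_1-v/a\|^2-a^2\|\hat\mu_2\|^2.$$
Since $\mathbb Ev=\mu$, Jensen's inequality gives
$$\mathbb ED\ge(a+1/a)^2\mathcal S-a^2(\mathcal S+d/N_2)\ge(\mathcal S-\rho)/a^2\ge0.$$
Also, $\mathbb ED$ depends on $\mu$ only through $\mathcal S$. We can therefore choose $h$ so that $2b_0=\mathbb ED-D$.

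Given the number $k\sim\mathrm{Bin}(N_1,p)$ of flagged majority samples, $v\sim\mathcal N(k\mu/n,\,kI_d/n^2)$. The conditional mean and variance of $\|v\|^2$ are
$$(k^2\mathcal S+kd)/n^2\qquad\text{and}\qquad(4k^3\mathcal S+2k^2d)/n^4.$$
As $n\ge d$, it follows that $\operatorname{Var}\|v\|^2\le C/n$. Likewise $\mathbb E\|v-\mu\|^4\le C(d/n)^2$, so $\operatorname{Var}\langle v,\hat\mu_1\rangle\le Cd/n$. Finally, $\operatorname{Var}\|\hat\mu_j\|^2\le Cd/N_2$.

By (6), we conclude that
$$\operatorname{Var}D\le C\rho,\qquad\mathbb E\|w-(1+2a^2)\mu\|^2\le C\rho.$$
Divide the decision rule by $1+2a^2$ and apply Lemma 1. The last assertion of the theorem follows from $d/N_1\le\gamma d$. ∎

### A.4 Proof of Theorem 2

*Removing the threshold.* Fix the data and suppose that $|G(b)|=\delta>0$. Put $\varepsilon=c\delta^2$ with $c$ small. Since $\psi(\langle x,\mu\rangle)$ has mean zero, Cauchy–Schwarz gives $P_0(F\le b)\ge\varepsilon$.

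The points $x_0$ with $F(x_0)\le b$ and $P_0(F(x_0)<F\le b)\le\varepsilon$ then form a set of mass at least $\varepsilon$. On this set, $|G(F(x_0))|\ge\delta-C\sqrt\varepsilon\ge\delta/2$. Hence
$$\sup_b|G(b)|^4\le C\,\mathbb E_{x_0\sim P_0}G(F(x_0))^2.$$
By (1), it suffices to show that $\Gamma:=\mathbb E\,G(F(x_0))^2\to0$.

*Reflection.* Draw $x_0,x_1,x_2$ independently from $P_0$. For $l=1,2$, put $W_l=F(x_l)-F(x_0)=W_{f_l}$ and $\psi_l=\psi(\langle x_l,\mu\rangle)$. Then
$$\Gamma=\mathbb E\big[\psi_1\psi_2\mathbf 1\{W_1>0,W_2>0\}\big].$$
Let $\mu'$ be the reflection of $\mu$ in the hyperplane $x_1^\perp$, and use primes for data generated with $\mu'$. The vector $\mu'$ is uniform and independent of $(x_0,x_1,x_2)$, so the same formula holds with primes.

We have $\psi_1'=-\psi_1$ and $\|\mu-\mu'\|=O_{\mathbb P}(d^{-1/2})$. Also $\psi_2'-\psi_2\to0$ in probability, and all moments of the $\psi_l$ are bounded. Thus $\Gamma=-\Gamma+o(1)$, provided that we can couple the two experiments so that
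$$\mathbf 1\{W_l>0\}=\mathbf 1\{W_l'>0\}\quad\text{with probability }1-o(1),\qquad l=1,2.\tag{7}$$

*The coupling.* Since $m+N_2=o(d)$, the unlabeled and minority samples can be made to agree with probability $1-o(1)$. If $N_1=o(d)$, so can the majority samples.

For an affine encoder, $W_l$ depends on $\mathcal D$ only through $\hat\mu_2-\hat\mu_1\sim\mathcal N(2\mu,(N_1^{-1}+N_2^{-1})I_d)$. This vector can be made to agree for any $N_1$, which proves case 1.

Passing to subsequences, it remains to treat case 2 with $N_1/d$ bounded below. Choose $L\to\infty$ so slowly that $p=L/N_2$ satisfies $N_1p\log(2N_2)=o(d)$. Then $1/d\le p\to0$.

Center $f_l$ at a $P_0$-median. Choose $R_l$ with $P_0(|f_l|>R_l)\le p\le P_0(|f_l|\ge R_l)$, and put
$$B=\bigcup_l\{|f_l|>R_l\},\qquad\sigma_l^2=P_0\min\{f_l^2,R_l^2\}\ge pR_l^2.$$
Apply Lemma 4 in both experiments. With probability $1-o(1)$, each $P\in\{P_{\pm\mu},P_{\pm\mu'}\}$ satisfies
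$$P(B)\le4p,\qquad P(f_l\ge0),\,P(f_l\le0)\ge\tfrac13,\qquad\tfrac12\sigma_l^2\le P\min\{f_l^2,R_l^2\}\le2\sigma_l^2.$$

By Lemma 2(c), the majority samples censored to $B$ can be made to agree with probability $1-o(1)$. On that event, $W_l-W_l'$ is a difference of two majority averages of $f_l\mathbf 1\{|f_l|\le R_l\}$. It vanishes if $R_l=0$. Otherwise it is $O_{\mathbb P}(\sigma_l/\sqrt d)$, by Lemma 2(b) and Chebyshev's inequality.

Suppose $R_l>0$ and fix $\varepsilon>0$. Apply Esseen's inequality to the minority sum with $\lambda=\varepsilon\sigma_l\sqrt{N_2}$, which is at least $R_l$ for large $d$. It shows that $|W_l|\le\varepsilon\sigma_l/(2\sqrt{N_2})$ has probability at most $C\varepsilon+o(1)$. Since $N_2=o(d)$ and $\varepsilon$ is arbitrary, (7) follows. ∎

### A.5 Proof of Theorem 3

**The lower bound.** Put
$$u=\frac d{d+m+\gamma N_2},\qquad\rho=\min\Big\{u,\frac d{N_2},\sqrt{\frac{u\gamma d}\ell}\Big\},\qquad p=\frac\rho{uN_2}\le\frac1{N_2}.$$
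It suffices to prove the bound $c\rho$. Indeed, $u\ge\frac12\min\{u_0,d/(\gamma N_2)\}$, and $d/\sqrt{N_2\ell}\ge\min\{1,d/N_2\}$ because $\ell\le d$.

For a small constant $a$, let $t_1=a\sqrt{\rho/d}$ and $t_2=a\sqrt{u/d}$. Since $\rho/u\ge c/N_1$, we have $\log(2/p)\le C\Lambda\le Cd$. With $y=N_1\rho/d$, we have $yp\le1/\ell$, and so
$$yp\log(2/p)=yp\log(2y)+yp\log\frac1{yp}\le C.$$
Consequently
$$t_1^2\big(N_2+N_1p\log(2/p)\big)+t_2^2(m+\gamma N_2+\Lambda)\le Ca^2.\tag{8}$$

*Reduction to a curve.* Fix $x$ with $\|x\|\ge\sqrt d/2$, and let $W_f=F(x)-F(-x)$. If $\langle x,\mu\rangle W_f\le0$, then every threshold misclassifies $x$ or $-x$.

Generate the uniform mean as $\zeta\mu(\theta)$, where
$$\mu(\theta)=\theta\,x/\|x\|+\sqrt{\mathcal S-\theta^2}\,v.$$
Here $v$ is a uniform unit vector orthogonal to $x$, and $\zeta$ is a uniform sign. The density of $\theta$ is at least $c\sqrt d$ on $|\theta|\le d^{-1/2}$. Define
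$$e_U(t)=\sum_{\theta=\pm t}\ \sum_{\zeta=\pm1}\Pr\nolimits_{\zeta\mu(\theta)}(\zeta\theta W_f\le0).$$
Let $e(t)$ be the same sum with each term averaged over its own law of $U$. By (1),
$$\widetilde{\mathcal E}(\varphi)-\mathcal Q(\sqrt{\mathcal S})\ge cd\ \mathbb E_{x,v}\int_0^{d^{-1/2}}t\,e(t)\,dt.\tag{9}$$

We claim that for every $U$,
$$e_U(t_1)\ge c\qquad\text{or}\qquad e_U(t_2)\ge cN_2p.\tag{10}$$
The law of $U$ does not depend on $\zeta$. By (8), its laws at $\theta=\pm t_1,\pm t_2$ have a common part of mass at least $1/2$. Since $t_2^2N_2p=t_1^2$, the claim gives $t_1^2e(t_1)+t_2^2e(t_2)\ge ct_1^2$. Integrate this against $da/a$ over a fixed interval $[a_0,2a_0]$. Then (9) gives the bound $c\rho$.

*Proof of (10).* Use Lemma 3 with $\delta=c_0/2$, $\mu=\mu(t_1)$ and $\mu'=\mu(-t_1)$. If its condition (i) fails, the first alternative holds. So assume (i).

Center $f$ at a $\bar P$-median, and choose $R$ with $\bar P(|f|>R)\le p\le\bar P(|f|\ge R)$. For small $a$, (8) and Lemma 2(c) verify the other hypotheses. Hence $r=R/N_2>0$, and
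$$s\le C(t_1\sqrt\Lambda+\sqrt\gamma)\,r\le Car.\tag{11}$$

Let $\overline W$ be $W_f$ with $f$ replaced by $f\mathbf 1\{|f|\le N_js\}$ in class $j$. Let $w$ be its mean under $\Pr_{\zeta\mu}$. Under $\Pr_{\zeta\mu(\pm t_2)}$, its variance is at most $Cs^2$ by (4).

To bound the change in its mean, split the truncated functions at $|f|=R$. The minority function has no part above $R$, since $s<r$. Use (5) below $R$, and Lemma 2(b) with (4) above $R$. The change is at most
$$Ct_2\Big(\sqrt{N_2}\,s+\sqrt\Lambda\,r+\sqrt{N_1p\log(2/p)}\;s\Big)\le Ct_2\big(\sqrt\Lambda+\sqrt{\gamma N_2}\big)r\le Car.$$
Here we used (11), together with $\sqrt{N_1p\log(2/p)}\le C\min\{1/t_1,\sqrt{\Lambda/\gamma}\}$.

Thus $|\overline W-w|\le r/8$ except with probability $Ca^2$. By (4), the probability that no sample is truncated is at least a constant independent of $a$. For small $a$, both events hold together with probability at least $c$.

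Choose $\zeta$ so that $P_{\zeta\mu}$ gives mass at least $p/2$ to $\{f\ge R\}$ or to $\{f\le-R\}$. The cases are symmetric, so assume the first. By Lemma 2(a), with the two laws exchanged, this set has mass at least $cp$ under both $P_{\zeta\mu(\pm t_2)}$.

- If $w<-r/2$, then $W_f<0$ with probability at least $c$, at both $\theta=\pm t_2$.
- If $w\ge-r/2$, let $E_i$ be the event that $f(x_{i,2})\ge R$, no other sample is truncated, and $\overline W$ with this sample's term deleted is within $r/4$ of $w$. Deleting a term changes $\overline W$ by at most $s\le r/8$. By independence, each $E_i$ has probability at least $cp$. The events are disjoint because $R>N_2s$, and on each of them $W_f\ge w-r/4+r>0$. Hence $W_f>0$ with probability at least $cN_2p$, at both $\theta=\pm t_2$.

In either case, the sign obtained is wrong for one of $\theta=\pm t_2$. This proves (10).

**The upper bound.** Lemma 1 covers the term $d/N_2$. For the remaining term, put $\rho=\sqrt{\gamma d/\ell}$, which we may assume is below a small constant. Put $p=\rho/N_2$ and $\lambda=\mathcal Q^{-1}(p)$. Since $1/p=\sqrt{N_1N_2\ell/d}$ is large, $c\ell\le\lambda^2\le Cd^{1/4}$. Define
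$$K(x,z)=\operatorname{sign}\langle x,z\rangle\ \mathbf 1\{|\langle x,z\rangle|>\lambda\sqrt d\}.$$

Partition the sample space into finitely many cells, each with a representative. The discontinuities of $K$ form a null set. For a fine enough partition, the following therefore holds with probability at least $1-\rho$: the test point shares no cell with a training point, and each $K(x,x_{i,j})$ equals its value at the representatives.

Add a large multiple of the identity to the matrix of $K$ on the representatives. The result is a Gram matrix. Let $\varphi$ send each cell to its Gram vector. On the event above, $F(x)=W_{K(x,\cdot)}$. We use the threshold $b=0$.

Put $\theta=\langle x,\mu\rangle/\|x\|$. Points with $|\theta|>d^{-1/4}$ or $\big|\|x\|/\sqrt d-1\big|>d^{-1/4}$ contribute at most $Ce^{-c\sqrt d}\le C\rho$ to the error. For every other $x$, put $\lambda_x=\lambda\sqrt d/\|x\|$. Then $|\lambda_x-\lambda|+|\theta|\le C/\lambda$, so each $K(x,x_{i,j})$ is nonzero with probability at most $Cp$. In particular, all minority terms vanish except with probability $C\rho$.

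Each $-K(x,x_{i,1})$ has mean $\mathcal Q(\lambda_x-\theta)-\mathcal Q(\lambda_x+\theta)$. This has the sign of $\theta$ and magnitude at least $c|\theta|\lambda p$. By Bernstein's inequality, the sum of these terms fails to have that sign with probability at most $\exp(-cN_1p\lambda^2\theta^2)$. By (1), the excess error is at most
$$C\rho+C\int|t|\,e^{-cN_1p\lambda^2t^2/d}\,dt\le C\rho+\frac{Cd}{N_1p\lambda^2}\le C\rho.\qquad∎$$

### A.6 Proof of Theorem 4

Sufficiency is Theorem 1. For necessity, suppose that $\mathcal E(\varphi)\to\mathcal Q(\sqrt{\mathcal S})$ while $\gamma d$ is bounded below along a subsequence. Constants may now depend on this lower bound.

Then $N_1\le Cd^2$ and $\Lambda\le C\log d$. Theorem 3 gives $\gamma d/\ell\to0$. Hence $\gamma\le C(\log d)/d$ and $\ell\to\infty$. It follows that $N_2=\gamma N_1\to\infty$. Put $\delta=c_0/80$, $\kappa=1/\log^2N_2$ and $n=\lfloor N_2/2\rfloor$.

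*Step 1: the fluctuation of the threshold.* Fix $(\mu,U)$. For each sign $\zeta$, draw $z_i,z_i',w_i,w_i'$ for $i\le n$, independently from $P=P_{\zeta\mu}$. Define
$$H(x)=\Big\langle\varphi(x),\sum_j\big(\varphi(w_j)-\varphi(w_j')\big)\Big\rangle,\qquad\Xi=\frac1{N_2^2}\sum_i\big(H(z_i)-H(z_i')\big).$$
Let $\tau$ be the least number such that $\mathbb P(|\Xi|\le\tau)\ge1-5\delta$ for both signs. Put $R=2\tau N_2^{3/2}/\kappa$. Let $f_x=\langle\varphi(x)-\varphi(-x),\varphi(\cdot)\rangle$, centered at a $\bar P$-median, and let $B_x=\{|f_x|>R\}$.

*Step 2: the sets $B_x$ nearly lie in one rare set.* Fix $\zeta$. Let $E$ be the event that $\mathbb P(|\Xi|\le\tau\mid w,w')\ge1/2$. It has probability at least $1-10\delta$. On $E$, Esseen's inequality with $\lambda\downarrow2\tau N_2^2$ gives
$$P\big(|H-\operatorname{med}H|>R/2\big)\le C(1/N_2+\kappa^2)\le C\kappa^2.$$
By Cauchy–Schwarz, on $E$ we therefore have
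$$P_0\Big\{x:\Big|\sum_j\big(f_x(w_j)-f_x(w_j')\big)\Big|>R\Big\}=P_0\big\{x:|H(x)-H(-x)|>R\big\}\le C\kappa.\tag{12}$$

Now swap each pair $(w_j,w_j')$ using an independent fair coin. This preserves the joint law. With probability at least $1/2$ over the original $w$, the swapped pairs violate $E$ with conditional probability at most $20\delta=c_0/4$.

Fix such a $w$, and a point $x$ with $w_j\in B_x$ for some $j$. With probability at least $c_0$, we have $f_x(w_j)f_x(w_j')\le0$. In that case, for at least one outcome of the $j$th coin, the swapped sum in (12) exceeds $R$ in absolute value. So with probability at least $c_0/4$, the swapped sum exceeds $R$ and the swapped pairs satisfy $E$. Integrating over $x$ and using (12), we find a constant $C_1$ such that
$$P_0\{x:w_j\in B_x\text{ for some }j\}\le C_1\kappa\quad\text{with probability at least }1/2.\tag{13}$$

Let $B^*=\{z:P_0\{x:z\in B_x\}>C_1\kappa\}$. By (13), $(1-P(B^*))^n\ge1/2$, so $P(B^*)\le C/N_2$. Next let
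$$Y=P_0\{x:w_j\in B_x\setminus B^*\text{ for some }j\}.$$
Deleting one $w_j$ lowers $Y$ by at most $C_1\kappa$, and these decreases sum to at most $Y$. The Efron–Stein inequality gives $\operatorname{Var}Y\le C_1\kappa\,\mathbb EY$. With (13), this yields $\mathbb EY\le C\kappa$.

Put $q_x=P(B_x\setminus B^*)$. Since $\mathbb EY=\mathbb E_x[1-(1-q_x)^n]$, Markov's inequality gives
$$q_x\le\frac1{N_2\log N_2}\quad\text{with }P_0\text{-probability }1-o(1).\tag{14}$$

*Step 3: censoring to $B_x$ costs no logarithm.* Fix a small $a>0$. Draw $x$ from $P_0$ conditioned on the slab $a\le\langle x,\mu\rangle\le2a$, which has fixed positive probability. Let $\mu'$ be the reflection of $\mu$ in $x^\perp$. With probability $1-o(1)$ we have $\|x\|\ge4\sqrt d/5$, and then $t=\|\mu-\mu'\|\le5a/\sqrt d$.

Let $Z=dP_{\zeta\mu'}/dP-1$. By (14) and Lemma 2, the integral of $Z^2$ over $B_x\setminus B^*$ is at most $Ct^2/N_2$.

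On $B^*$, inequality (3) gives
$$Z(z)^2/t^2\le\exp\big(5|\langle x,z-\zeta\mu\rangle|/\sqrt d\big).$$
The average of the right side over $x$ is at most $C\exp(C\|z-\zeta\mu\|^2/d)$. The set $B^*$ does not depend on $x$, and the $P$-integral of this bound over $B^*$ is at most $CP(B^*)+Ce^{-cd}\le C/N_2$.

By Markov's inequality, with probability at least $3/4$ over $x$ we have $\int_{B_x}Z^2dP\le Ct^2/N_2$ for both signs. Lemma 2(c) then bounds the distance between the censored majority laws by $Ct/\sqrt\gamma\le Ca$. Take $\varepsilon\le\delta/4$ as in Lemma 3. For small $a$, its condition (ii) holds.

*Step 4: the contradiction.* The excess error tends to zero, and $|\psi|\ge ca$ on the slab. By (1), the probability that $x$ or $-x$ is misclassified tends to zero when the data are generated with any of $\pm\mu,\pm\mu'$. The corresponding laws of $U$ are within $Ct\sqrt m\le Ca$ in total variation.

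For small $a$ and large $d$, there is therefore a triple $(\mu,U,x)$ at which Step 3 holds and all four conditional misclassification probabilities are at most $\varepsilon/2$. Condition (i) of Lemma 3 holds at this triple. Hence $R>0$, so $\tau>0$, and
$$s\le C\big(t\sqrt\Lambda+\sqrt\gamma\big)\frac R{N_2}\le C\tau\sqrt{\frac{N_2\log^5d}d}=o(\tau).\tag{15}$$

If neither $x$ nor $-x$ is misclassified, then $b_0$ lies between $F(x)$ and $F(-x)$. Under both $\pm\mu$, it follows that $|F(x)-b_0|\le s/2$ with probability at least $1-\delta-\varepsilon$.

Take two disjoint blocks of $n$ minority samples. Fill the first with $z$ or $z'$ and the second with $w$ or $w'$, keeping all other samples fixed. In the alternating sum of the four resulting values of $F(x)-b_0$, only the cross term of $\|\bar\varphi_2\|^2/2$ survives, so that sum equals $-\Xi$. A union bound gives $|\Xi|\le2s$ with probability at least $1-5\delta$, for both signs. Thus $\tau\le2s$, which contradicts (15). ∎
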